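# Isoperimetry in the Rank Metric and the Limits of Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attack on a non-Lipschitz network may move features very far while controlling only a few directions. Balcan, Blum, Sharma and Zhang showed that abstention can stop such attacks when the directions are random. We determine what $k$ directions are worth when the adversary chooses them, but must use the same ones for a whole batch of $m$ feature vectors in $\mathbb R^n$. For Gaussian features and $N=\min(m,n)$, the adversary can force every event whose natural probability is at least $\exp(-ck^2/\ln(eN/k))$, with a failure probability of the same form. The exponent is optimal up to a constant factor at all scales. This is a new isoperimetric inequality for the rank metric, where the classical general bound has exponent $k^2/N$. It comes with an optimal transport–entropy inequality and extends to smoothed generative models. As a consequence, $\widetilde O(\sqrt m)$ directions suffice to make every point of a batch pass for a member of another class, while the batch as a whole remains statistically indistinguishable from natural data. No classifier withstands this attack, even if it sees the entire batch and may abstain. Conversely, we give a Gaussian classification problem on which abstention succeeds whenever $k\ll\min(\sqrt m,n)$.

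## 1 Introduction

Small changes to the input of a deep network can cause very large changes to its features. Balcan et al. (2020) model this by an adversary that moves a feature vector arbitrarily far inside a low-dimensional subspace. They prove that a classifier which always predicts is vulnerable, whereas one that abstains on unusual inputs can be robust. Their defense relies on two restrictions on the adversary: the subspace has low dimension, and it is random.

How much protection comes from low dimension alone? For a single test point there is none, since one well-chosen direction reaches any target. However, one subspace often has to serve many points. In the strategic interpretation of Balcan et al., the agents manipulate their features through a common linear map, and their robust error on a test set is also defined using one subspace for the whole set. Sharing a subspace is a real constraint, and it leaves a low-rank trace that a defender can look for. One might therefore hope that $k$ directions can do little undetected damage to a batch much larger than $k$.

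We show that the damage grows quadratically with $k$. Up to a logarithm, which we determine, a shared subspace of dimension $k$ gives the adversary $k^2$ nats of control over the batch. It can spend them on any goal, including passing whatever tests the defender uses. In particular, $k$ directions suffice to misclassify about $k^2$ points undetectably.

The result is a statement about random matrices, because moving all rows of a matrix inside one $k$-dimensional subspace is the same as adding a matrix of rank at most $k$. It therefore also applies to poisoning a training set and to editing a weight matrix.

### 1.1 Our Contributions

Let $N=\min(m,n)$.

- We prove that two sets of $m\times n$ matrices at rank distance at least $k$ have Gaussian measures whose product is at most
$$\exp\left(-\frac{ck^2}{\ln(eN/k)}\right).$$
The sets are arbitrary. We also prove that any law with relative entropy $L\ge1$ can be produced exactly from a Gaussian matrix by a perturbation of expected rank $O\big(\sqrt{L\ln(e+N^2/L)}\big)$ (Theorem 3.1).
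- We show that both bounds are optimal up to constants, from events of constant probability down to events of probability $e^{-cN^2}$ (Theorem 5.2).
- We locate the limit of abstention against a shared subspace. For Gaussian features and every labeling with boundedly many classes, none of mass above $1/2$, dimension $O\big(\sqrt{m\ln(e+N^2/m)}\big)$ defeats every classifier (Theorem 4.2). For some such labeling, dimension $c\min(\sqrt m,n)$ can be withstood (Theorem 5.1).

The proof exposes a random orthogonal matrix one direction at a time. Along a fixed basis, an exposure can change the conditional mean of a function by a constant. We show that when $p$ dimensions remain, some direction always has a subgaussian increment of size only $O(1/\sqrt p)$.

### 1.2 Related Work

*Adversarial examples from concentration of measure.* Concentration forces adversarial examples under norm-bounded and sparse attacks (Fawzi et al., 2018; Shafahi et al., 2019), and it also yields poisoning attacks (Mahloujifar et al., 2019). Bhagoji et al. (2019) derive lower bounds from optimal transport, and Delgosha et al. (2021) treat sparse attacks on Gaussian classes. We pass from concentration to attacks in the same way as this line of work. What is new is the concentration inequality.

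*Subspace attacks and batch defenses.* Fawzi et al. (2016) and Dohmatob et al. (2022) analyze subspace attacks under regularity assumptions on the decision boundary. Goldwasser et al. (2020) study abstaining classifiers that see the test batch, and Tran et al. (2018) detect poisoned data by its spectral trace. Our negative result covers every defense of these kinds and assumes nothing about the boundary.

*Concentration in the rank metric.* Chatterjee (2007) studied the rank distance on the unitary group and obtained tails of the form $\exp(-ck^2/(N\ln N))$. For independent rows, bounded differences give $\exp(-ck^2/N)$, as in Guntuboyina and Leeb (2009) and Bordenave et al. (2011). We know of no better published bound for general rank-Lipschitz functions. More is known for particular functions. Eigenvalue counts of Gaussian ensembles have logarithmic variance (Costin and Lebowitz, 1995), and Majumdar et al. (2009) found the profile $k^2/\ln(N/k)$ for the number of positive eigenvalues by a Coulomb gas calculation. Our theorem shows that this profile bounds every rank-Lipschitz function.

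*Techniques.* Martingales along a chain of subgroups are classical (Milman and Schechtman, 1986). Bounding the low-degree part of a small set by hypercontractivity goes back to Kahn et al. (1988), and was used on the sphere by Klartag and Regev (2011). Our lower bound uses a standard change of variables for eigenvalue densities (see Johansson, 1998).

*Low-rank solutions.* A feasible semidefinite program with $L$ equality constraints has a solution of rank $O(\sqrt L)$ (Barvinok, 1995; Pataki, 1998). Jang et al. (2024) prove a result of this type for low-rank adaptation of linearized networks. Theorem 3.1 gives a square-root law for arbitrary constraints, with information in place of the number of equations.

## 2 Preliminaries and Threat Model

*Notation.* A batch is a matrix $X\in\mathbb R^{m\times n}$ with rows $x_1,\dots,x_m$, and $N=\min(m,n)$. A standard Gaussian matrix $G$ has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line. All sets and functions are Borel. A function on a set of matrices is *rank-Lipschitz* if
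$$|f(X)-f(X')|\le \operatorname{rank}(X-X').$$
Such a function is bounded but need not be continuous.

### 2.1 The Shared Feature Subspace Threat Model

Examples $(x_i,y_i)$, $i\le m$, are drawn independently from a distribution $\mathcal D$ on $\mathbb R^n\times\mathcal Y$, where $\mathcal Y$ is finite. The adversary sees them, chooses a subspace $S$ of dimension at most $k$, and replaces each $x_i$ by any point of $x_i+S$. Equivalently, it submits any $X'$ with $\operatorname{rank}(X'-X)\le k$. As in Balcan et al. (2020), the true labels do not change.

A *batch classifier* is a map $h:\mathbb R^{m\times n}\to(\mathcal Y\cup\{\perp\})^m$, where $\perp$ denotes abstention. Its natural accuracy and robust error are
$$\mathcal A_{\rm nat}(h)=\mathbb E\,\tfrac1m\#\{i:h_i(X)=y_i\},$$
$$\mathcal E^k_{\rm adv}(h)=\mathbb E\max_{\operatorname{rank}(X'-X)\le k}\tfrac1m\#\{i:h_i(X')\notin\{y_i,\perp\}\}.$$
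The classifier may know $\mathcal D$, and abstaining on an attacked batch costs nothing.

### 2.2 Discussion and Examples

Our results hold for the following class of distributions.

**Definition 1.** A random batch is *$s$-smooth* if $X=(M+G)T$, where $T$ is a fixed $n\times n$ matrix, $G$ is standard Gaussian, and $M$ is independent of $G$ and satisfies
$$\mathbb E e^{\lambda(g(M)-\mathbb Eg(M))}\le e^{s\lambda^2}$$
for all real $\lambda$ and all bounded $g$ that are 1-Lipschitz in the Frobenius norm.

*Gaussian features.* Independent Gaussian rows with arbitrary means and a common nonsingular covariance form a 0-smooth batch. This includes any fixed batch plus isotropic Gaussian noise of any positive variance.

*Generative models.* Suppose $x_i=\phi(z_i)+\eta g_i$, where the $z_i,g_i$ are independent standard Gaussian vectors and $\phi$ is $\Lambda$-Lipschitz. By Gaussian concentration, the batch is $s$-smooth with $s=\Lambda^2/(2\eta^2)$, whatever $m$ and $n$ are. This assumption concerns only natural features, and places no restriction on the network's behavior under attack.

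Some smoothness is necessary. On diagonal matrices the rank distance is the Hamming distance, so for a diagonal Gaussian matrix the exponent $k^2/N$ cannot be improved.

## 3 Concentration of Measure in the Rank Metric

Define
$$\psi_p(\lambda)=\lambda^2\ln\Big(1+\frac p{1+|\lambda|}\Big),\qquad \kappa(k)=\frac{k^2}{s+\ln(eN/k)}.$$

**Theorem 3.1.** *Let $X$ be an $s$-smooth $m\times n$ batch with law $P$.*

*(a) For every rank-Lipschitz $f$ and every real $\lambda$,*
$$\ln\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le C\big(\psi_N(\lambda)+s\lambda^2\big).$$

*(b) Let $1\le k\le N$. If $\operatorname{rank}(Y-Y')\ge k$ for all $Y\in A$ and $Y'\in B$, then*
$$P(A)P(B)\le e^{-c\kappa(k)}.$$

*(c) If $L=\mathrm{KL}(Q\|P)<\infty$, there is a coupling of $X\sim P$ and $X'\sim Q$ with*
$$\mathbb E\operatorname{rank}(X'-X)\le C\sqrt{L\Big(s+\ln\big(e+\tfrac{N^2}{1+L}\big)\Big)}.$$

We derive this from the corresponding result on the orthogonal group.

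**Theorem 3.2.** *Let $U$ be Haar distributed on $O(p)$, and let $F$ be rank-Lipschitz on $O(p)$. Then, for every real $\lambda$,*
$$\ln \mathbb Ee^{\lambda(F(U)-\mathbb EF)}\le C\psi_p(\lambda),\qquad\text{and}\qquad \big\|\mathbb E[F(U)U]\big\|_{\rm F}^2\le C/p .$$

### 3.1 Exposing One Direction

Let $\sigma$ be the uniform probability measure on $S^{p-1}$. For a subspace $E$, let $\Gamma_E\cong O(p-\dim E)$ be the subgroup that fixes $E$ pointwise, and put
$$F_E(U)=\int_{\Gamma_E}F(UV)\,dV.$$
This is the conditional expectation of $F$ given the restriction of $U$ to $E$. For a unit vector $\theta$, define $F_\theta:S^{p-1}\to\mathbb R$ by
$$F_\theta(U\theta)=F_{\operatorname{span}\theta}(U)-\mathbb EF.$$

We use the rank-Lipschitz property only through two facts.

**(R1)** For every $U$, the function $V\mapsto F(UV)$ is rank-Lipschitz on $\Gamma_E$.

**(R2)** $|F_\theta|\le1$. Indeed, any two unit vectors $x,x'$ are exchanged by a reflection $R$, and $\operatorname{rank}(RU-U)=1$. Thus $|F_\theta(x)-F_\theta(x')|\le1$, and $F_\theta$ has mean zero.

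For $g\in L^2(\sigma)$, let $g^{=d}$ be its projection onto the spherical harmonics of degree $d$, and let $g^{\ge j}=\sum_{d\ge j}g^{=d}$. For $p\ge4$, set
$$r=\lfloor p/2\rfloor,\qquad w_d=\binom{r+d-1}{d},\qquad [g]^2=\sum_{d\ge1}w_d\|g^{=d}\|_2^2 .$$

The next two lemmas are proved in Appendix A. The first bounds the weighted norm of one exposure by the variance of $r$ exposures. The second shows that the weighted norm controls averages over very small sets.

**Lemma 3.3.** *Let $F$ be bounded, $\theta$ a uniform unit vector, and $E$ a uniform $r$-dimensional subspace. Then $\mathbb E_\theta[F_\theta]^2\le\mathbb E_E\operatorname{Var}(F_E)$.*

**Lemma 3.4.** *Let $1\le\ell\le r/(4e)$ and $\sigma(B)\ge e^{-\ell}$. For $j\in\{1,2\}$,*
$$\left|\frac1{\sigma(B)}\int_Bg^{\ge j}\,d\sigma\right|\le\sqrt3\Big(\frac{2e\ell}r\Big)^{j/2}[g].$$

The main step is the following self-improving estimate. Since $F_\theta$ is bounded, a large linear part would have to be cancelled on a spherical cap by terms of higher degree. The two lemmas show that these terms are too small to do so.

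**Lemma 3.5.** *There is an absolute constant $K$ such that every rank-Lipschitz $F$ on $O(p)$ satisfies $\mathbb E_\theta\|F_\theta\|_2^2\le K/p$. If $p\ge4$, it also satisfies $\mathbb E_\theta[F_\theta]^2\le K$.*

*Proof.* Let $v_p$ be the supremum of $\mathbb E_\theta\|F_\theta\|_2^2$ over rank-Lipschitz functions on $O(p)$, and let $K_p=\max_{j\le p}jv_j$. By (R2), $K_p\le p$.

Let $p\ge4$, and take a uniformly random flag $E_0\subset\dots\subset E_r$ with $\dim E_j=j$. For a fixed flag, the functions $F_{E_j}(U)$ form a martingale starting at $\mathbb EF$. Condition on $E_j$ and on the restriction of $U$ to $E_j$. The next direction of the flag is uniform in $E_j^\perp$, so by (R1) the next increment has mean square at most $v_{p-j}$. Lemma 3.3 gives
$$\mathbb E_\theta[F_\theta]^2\le\sum_{j=0}^{r-1}v_{p-j}\le\frac{rK_p}{p-r+1}\le K_p.\tag{1}$$

Fix $\varepsilon=1/100$. As $p\to\infty$,
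$$p^{-1}\ln\sigma\{x_1\ge\varepsilon\}\to\tfrac12\ln(1-\varepsilon^2)>-\varepsilon^2.$$
Hence there is an absolute $p_0\ge10^4$ such that this cap has measure at least $e^{-\varepsilon^2p}$ for all $p\ge p_0$.

Let $p\ge p_0$, fix $\theta$, and write $F_\theta^{=1}(x)=\langle a,x\rangle$. If $a\ne0$, average the identity $F_\theta^{=1}=F_\theta-F_\theta^{\ge2}$ over the cap $\{\langle a,x\rangle\ge\varepsilon|a|\}$. Apply (R2), and Lemma 3.4 with $j=2$ and $\ell=\varepsilon^2p$. Since $r\ge p/3$,
$$\varepsilon|a|\le1+30\varepsilon^2[F_\theta].$$
This is also true when $a=0$. We have $\|F_\theta^{=1}\|_2^2=|a|^2/p$, and $w_d\ge w_2\ge p^2/18$ for $d\ge2$. Therefore
$$p\|F_\theta\|_2^2\le\frac2{\varepsilon^2}+\Big(1800\varepsilon^2+\frac{18}p\Big)[F_\theta]^2\le 2\cdot10^4+\tfrac12[F_\theta]^2.$$

Averaging over $\theta$ and using (1) gives $pv_p\le2\cdot10^4+K_p/2$ for $p\ge p_0$. As $K_p$ is nondecreasing,
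$$K_p\le\max\{p_0,\ 2\cdot10^4+K_p/2\}\quad\text{for all }p.$$
Since $K_p$ is finite, $K_p\le K:=\max\{p_0,4\cdot10^4\}$. The second claim now follows from (1). ∎

**Lemma 3.6.** *For every rank-Lipschitz $F$ on $O(p)$, there is a unit vector $\theta$ such that, for all real $\lambda$,*
$$\ln\int e^{\lambda F_\theta}\,d\sigma\le\min\{|\lambda|,\ C\lambda^2/p\}.$$

*Proof.* The bound $|\lambda|$ follows from (R2). For $p\le3$, the other bound follows from (R2) and Hoeffding's lemma.

For $p\ge4$, use Lemma 3.5 to choose $\theta$ with $[F_\theta]^2\le K$. There is an absolute $C_0$ such that, for every $\ell\ge1$, the average of $F_\theta$ over any set of measure at least $e^{-\ell}$ has absolute value at most $C_0\sqrt{\ell/p}$. When $\ell\le r/(4e)$ this is Lemma 3.4 with $j=1$, and otherwise it follows from (R2).

Each of the two sets $\{\pm F_\theta>C_0\sqrt{\ell/p}\}$ must therefore have measure less than $e^{-\ell}$. Thus $\sqrt p\,F_\theta$ is centered and has subgaussian tails with an absolute constant. This is equivalent to the stated bound on its moment generating function. ∎

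*Proof of Theorem 3.2.* Let $\Phi_p(\lambda)$ be the supremum of $\ln\mathbb Ee^{\lambda(F-\mathbb EF)}$ over rank-Lipschitz functions on $O(p)$, with $\Phi_0=0$. Given $F$, choose $\theta$ by Lemma 3.6. Conditionally on $U\theta=x$, (R1) identifies $F$ with a rank-Lipschitz function on $O(p-1)$ whose mean is $\mathbb EF+F_\theta(x)$. Hence
$$\Phi_p(\lambda)\le\Phi_{p-1}(\lambda)+\min\{|\lambda|,C\lambda^2/p\}.$$
Summing, and using $1/t\le2\ln(1+1/t)$ for $t\ge1$, we get
$$\Phi_p(\lambda)\le C\sum_{j=1}^p\frac{\lambda^2}{j+|\lambda|}\le 2C\psi_p(\lambda).$$

For the second claim, let $W=\mathbb E[F(U)U]$. Then $W\theta=\int xF_\theta(x)\,d\sigma(x)$, so $|W\theta|^2\le\|F_\theta\|_2^2/p$ by Bessel's inequality. Lemma 3.5 gives $\|W\|_{\rm F}^2=p\,\mathbb E_\theta|W\theta|^2\le K/p$. ∎

### 3.2 From Orthogonal Matrices to Smooth Batches

*Proof of Theorem 3.1.* **(a)** First let $X=G$. By transposing if necessary, assume $m=N$. Let $H$ be a standard Gaussian $2N\times n$ matrix, and let $U$ be an independent Haar element of $O(2N)$. The top and bottom halves $G_1,G_2$ of $UH$ are independent copies of $G$. For fixed $H$, the function
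$$F(U)=\tfrac12\big(f(G_1)-f(G_2)\big)$$
is rank-Lipschitz. It has mean zero, because exchanging the two halves of the rows of $U$ preserves Haar measure. By Jensen's inequality and Theorem 3.2,
$$\ln\mathbb Ee^{\lambda(f(G)-\mathbb Ef(G))}\le\ln\mathbb Ee^{2\lambda F}\le C\psi_{2N}(2\lambda)\le8C\psi_N(\lambda).\tag{2}$$

Next we show that
$$\|\mathbb E[f(G)G]\|_{\rm F}\le C.\tag{3}$$
Let $Y_p$ be $\sqrt p$ times the upper left $m\times n$ block of a Haar element of $O(p)$. Then $f(Y_p)$ is a rank-Lipschitz function of that element, so $\|\mathbb E[f(Y_p)Y_p]\|_{\rm F}\le C$ by Theorem 3.2. As $p\to\infty$ with $m,n$ fixed, $Y_p$ converges to $G$ in total variation (Diaconis et al., 1992). Since $f$ is bounded and $\mathbb E\|Y_p\|_{\rm F}^2=mn$, we may pass to the limit, which proves (3).

Now let $X=(M+G)T$. Replacing $f(Y)$ by $f(YT)$, assume $T=I$. Put $\bar f(M)=\mathbb E_Gf(M+G)$. Its gradient is $\mathbb E_G[f(M+G)G]$, so $\bar f$ is $C$-Lipschitz in the Frobenius norm by (3). Apply (2) conditionally on $M$, and then apply Definition 1 to $\bar f$. This proves (a).

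**(b)** By inner regularity, assume $A$ is compact and nonempty. The function $f(Y)=\min_{Z\in A}\operatorname{rank}(Y-Z)$ is lower semicontinuous and rank-Lipschitz. For independent $X,X'\sim P$ and $\lambda>0$, part (a) gives
$$P(A)P(B)e^{\lambda k}\le\mathbb Ee^{\lambda(f(X')-f(X))}\le e^{2C(\psi_N(\lambda)+s\lambda^2)}.$$
Put $u=s+\ln(eN/k)$ and $\lambda=bk/u$, with $0<b\le1$. Then
$$\ln\Big(1+\frac N{1+\lambda}\Big)\le\ln\frac{2Nu}{bk}\le\big(2+\ln\tfrac1b\big)u,$$
and so $\psi_N(\lambda)+s\lambda^2\le b(3+\ln\frac1b)\lambda k$. For a small absolute $b$, we obtain $P(A)P(B)\le e^{-\lambda k/2}=e^{-b\kappa(k)/2}$.

**(c)** Assume $L>0$. Put $u=s+\ln(e+N^2/(1+L))$ and $\lambda=\sqrt{L/u}$. Since $(1+\lambda)^2\ge(1+L)/u$, we have $N/(1+\lambda)\le\sqrt{ue^u}\le e^u$, and hence $\psi_N(\lambda)\le2u\lambda^2$. For rank-Lipschitz $f$, the variational formula for relative entropy and part (a) give
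$$\mathbb E_Qf-\mathbb E_Pf\le\frac{L+3Cu\lambda^2}\lambda=(1+3C)\sqrt{Lu}.\tag{4}$$

Rank is a nonnegative lower semicontinuous cost. By Kantorovich duality (Villani, 2003, Theorem 1.3), the least expected rank of a coupling is attained. It equals the supremum of $\mathbb E_Qg_1-\mathbb E_Pg_0$ over bounded continuous pairs with $g_1(Y)-g_0(Z)\le\operatorname{rank}(Y-Z)$. For such a pair, let
$$f(Y)=\inf_Z\{g_0(Z)+\operatorname{rank}(Y-Z)\}.$$
This function is rank-Lipschitz and satisfies $g_1\le f\le g_0$. It is Borel, since each set $\{f<t\}$ is a projection of a $\sigma$-compact set. Thus (4) bounds the supremum. ∎

## 4 Negative Results Despite an Ability to Abstain

The isoperimetric inequality lets the adversary convert one batch distribution into another, provided that neither is too concentrated relative to natural data.

**Lemma 4.1.** *Let $P$ be the law of an $s$-smooth batch, and let $Q\le\alpha P$ and $Q'\le\alpha'P$ be probability measures. For $1\le k\le N$, there is a coupling of $X\sim Q$ and $X'\sim Q'$ with*
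$$\Pr[\operatorname{rank}(X'-X)>k]\le\alpha\alpha'e^{-c\kappa(k)}.$$

*Proof.* The relation $\operatorname{rank}(X'-X)\le k$ is closed. By the theorem of Strassen (1965), the least failure probability of a coupling is attained. It equals the supremum of $Q(A)+Q'(B)-1$ over compact sets $A,B$ such that $A\times B$ misses the relation. For such sets,
$$Q(A)+Q'(B)-1\le Q(A)Q'(B)\le\alpha\alpha'P(A)P(B).$$
Now apply Theorem 3.1(b). ∎

**Theorem 4.2.** *Suppose that the features of a batch drawn from $\mathcal D^m$ are $s$-smooth and that no class has mass above $1/2$. Let $0<\delta<1$ and $L=m\ln|\mathcal Y|+\ln(1/\delta)$. If*
$$k\ge\min\Big\{N,\ C\sqrt{L\big(s+\ln(e+N^2/L)\big)}\Big\},$$
*then every batch classifier $h$ satisfies*
$$\mathcal E^k_{\rm adv}(h)\ge\mathcal A_{\rm nat}(h)-\delta.$$
*One randomized attack achieves this for all $h$, and the batch it submits is within total variation distance $\delta$ of a natural batch.*

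*Proof.* Divide a circle of length one into half-open arcs whose lengths are the class masses. A uniform point and its antipode lie in different arcs. Doing this independently $m$ times gives label vectors $y,y'$ that each have the natural law $\pi$ and satisfy $y_i\ne y_i'$ for all $i$.

Let $P_y$ be the law of the batch given its labels, so that $P_y\le P/\pi_y$. Given $(y,y')$, we couple $X\sim P_y$ with $X'\sim P_{y'}$. Both $(X,y)$ and $(X',y')$ then have law $\mathcal D^m$. If $k\ge N$, every coupling has rank at most $k$. Otherwise use the coupling of Lemma 4.1. By $\min(1,t)\le\sqrt t$ and Cauchy–Schwarz,
$$\Pr[\operatorname{rank}(X'-X)>k]\le e^{-c\kappa(k)/2}\,\mathbb E(\pi_y\pi_{y'})^{-1/2}\le e^{-c\kappa(k)/2}|\mathcal Y|^m.$$
Since $k\ge\sqrt L$, we have $\ln(eN/k)\le2\ln(e+N^2/L)$. For $C$ large enough it follows that $c\kappa(k)\ge2L$, so the probability above is at most $\delta$.

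On seeing $(X,y)$, the adversary samples $X'$ from its conditional law. It submits $X'$ if the rank constraint holds, and $X$ otherwise. In the first case, every index with $h_i(X')=y'_i$ is an error without abstention. The expected fraction of indices with $h_i(X')=y_i'$ is $\mathcal A_{\rm nat}(h)$, and the second case removes at most $\delta$ from it. ∎

The proof uses events of probability $e^{-\Theta(m)}$, so it needs the large-deviation range of Theorem 3.1. With the classical exponent $k^2/N$, it would require $k$ of order $\sqrt{mN}\ge N$, where the conclusion is trivial.

The attack is also small on average. For standard Gaussian features, the perturbation has Frobenius norm at most $\sqrt k(\|X\|_{\rm op}+\|X'\|_{\rm op})$, which is $O(\sqrt{k/N})\|X\|_{\rm F}$ with high probability.

### 4.1 Training Data and Network Weights

Fix the labels of a training set whose classes are Gaussian with a common nonsingular covariance. Suppose a learner fails, in any specified sense, on a set $B$ of feature matrices with $P(B)=\epsilon>0$. Apply Lemma 4.1 with $Q=P$ and $Q'=P(\cdot\mid B)$. It shows that a subspace of dimension
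$$O\Big(1+\sqrt{\ln(1/\epsilon\delta)\,\ln(eN)}\Big)$$
suffices to force failure with probability $1-\delta$. The definition of $B$ may include passing any data-sanitization test.

Likewise, let $P$ be the Gaussian initialization of a weight matrix, and let $Q$ be any law of trained weights with $\mathrm{KL}(Q\|P)=L$. By Theorem 3.1(c), an update of expected rank $O(\sqrt{L\ln(eN)})$ turns a sample of $P$ into an exact sample of $Q$. No linearization of the network is involved.

## 5 Positive Results and Optimality

### 5.1 A Batch Test That Withstands $\sqrt m$ Directions

Some labelings, such as a halfspace through the origin, are defeated by a single direction. The next result shows that for others the dimension in Theorem 4.2 is necessary up to the logarithm.

**Theorem 5.1.** *Let $m,n\ge3$. There is a labeling of $\mathcal N(0,I_n)$ with two classes of equal mass such that, for every $k\ge1$, some batch classifier satisfies*
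$$\mathcal A_{\rm nat}(h)\ge1-2e^{-m/2},\qquad\mathcal E^k_{\rm adv}(h)\le C\Big(\frac k{\sqrt m}+\sqrt{\frac kn}\Big)^{1/2}.$$

*Proof.* If $n>m$, we use only the first $m$ features. This changes the bound by at most a constant factor, so assume $n\le m$. Label $x$ by whether $|x|^2$ exceeds the median $t$ of $\chi_n^2$. Define
$$\Psi(X)=\max_\Pi\sum_{i=1}^m\big||\Pi x_i|^2-\operatorname{tr}\Pi\big|,\qquad\tau=C_1\big(k\sqrt{mn}+m\sqrt k\big),$$
where $\Pi$ ranges over orthogonal projections of rank at most $k$. The classifier abstains on the whole batch if $\Psi(X)>\tau$. Otherwise it applies the labeling rule to each row.

We first bound the abstention probability. We have $\Psi=\max_{\xi\in\{\pm1\}^m}g_\xi$, where
$$g_\xi(X)=\max_\Pi\operatorname{tr}\Big(\Pi\sum_i\xi_i(x_ix_i^\top-I)\Big).$$
Apply the standard sample covariance bound to the positive and negative terms separately. It gives $\mathbb E\|\sum_i\xi_i(x_ix_i^\top-I)\|_{\rm op}\le C\sqrt{mn}$. Hence $g_\xi\le 4Ck\sqrt{mn}$ with probability at least $3/4$.

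The set $\Omega=\{\|X\|_{\rm op}\le3\sqrt m\}$ has probability at least $1-e^{-m/2}>3/4$. For $X,X'\in\Omega$,
$$|g_\xi(X)-g_\xi(X')|\le\|X-X'\|_{\rm F}\max_\Pi\|(X+X')\Pi\|_{\rm F}\le6\sqrt{mk}\,\|X-X'\|_{\rm F}.$$
Extend $g_\xi$ from $\Omega$ with the same Lipschitz constant. The extension has median at most $4Ck\sqrt{mn}$, and exceeds its median by more than $12m\sqrt k$ with probability at most $e^{-2m}$. For $C_1$ large enough, a union bound gives
$$\Pr[\Psi(X)>\tau]\le e^{-m/2}+2^me^{-2m}\le2e^{-m/2}.$$

Now suppose that both $X$ and the attacked batch $X'$ pass the test. If $\Pi$ projects onto the adversary's subspace, then $|x_i'|^2-|x_i|^2=|\Pi x_i'|^2-|\Pi x_i|^2$. Therefore
$$\sum_i\big||x_i'|^2-|x_i|^2\big|\le2\tau.$$
For any $\eta>0$, at most $2\tau/(\eta\sqrt n)$ rows have their squared norm changed by more than $\eta\sqrt n$. Any other misclassified row satisfies $||x_i|^2-t|\le\eta\sqrt n$. This has probability at most $C\eta$, since the density of $\chi^2_n$ is $O(n^{-1/2})$. Thus
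$$\mathcal E^k_{\rm adv}(h)\le2e^{-m/2}+C\eta+\frac{2\tau}{\eta m\sqrt n}.$$
Taking $\eta^2=\tau/(m\sqrt n)$ completes the proof. ∎

### 5.2 The Exponent Is Optimal at Every Scale

**Theorem 5.2.** *Let $P$ be the standard Gaussian law, and let $1\le k\le cN$. There are sets $A,B$ at rank distance greater than $k$ with*
$$P(A)\ge\tfrac12,\qquad P(B)\ge\tfrac1{16}\exp\Big(-\frac{Ck^2}{\ln(eN/k)}\Big).$$

*Proof.* Let $Y$ be an $N\times N$ block of the batch, and put
$$H=\frac{(1+\mathrm i)Y+(1-\mathrm i)Y^\top}{2\sqrt N}.$$
Let $J$ be the number of positive eigenvalues of $H$. A perturbation of rank $k$ changes $H$ by rank at most $2k$, and so changes $J$ by at most $2k$. Take $A=\{J\le N/2\}$ and $B=\{J>N/2+2k\}$. By symmetry, both $A$ and $\{J\ge N/2\}$ have probability at least $1/2$.

The matrix $H$ belongs to the Gaussian unitary ensemble, and we use the following standard facts (see Anderson et al., 2010). The law $\mu$ of its eigenvalues has density proportional to
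$$\prod_{i<j}|t_i-t_j|^2\,e^{-N\sum_it_i^2/2}.$$
The eigenvalues form a determinantal process with a symmetric kernel. Its intensity $\varrho$ is at most $CN$ everywhere, by Mehler's formula, and at least $cN$ on $[-1,1]$, by the Plancherel–Rotach asymptotics. Its two-point intensity is at most $\varrho(t)\varrho(t')$. In particular, the count in an interval has variance at most its mean.

Let $a=C_2k/N$, with $C_2\ge1$ so large that $(-a,0]$ contains at least $16k$ eigenvalues in expectation. Taking the constant in $k\le cN$ small, we have $u:=\ln(1/a)\ge\max\{2,\frac12\ln(eN/k)\}$. Define
$$\phi(t)=\frac au\ln\frac1{\max(|t|,a)}\quad(|t|\le1),\qquad\phi(t)=0\quad(|t|>1).$$
Since $|\phi'|\le1/2$, the map $t\mapsto t+\phi(t)$ is an increasing bi-Lipschitz bijection. It sends $-a$ to $0$. Let $\nu$ be the law of the eigenvalues after this map is applied to each of them. By Chebyshev's inequality, $(-a,0]$ contains at least $8k$ eigenvalues with probability at least $3/4$. Viewing $B$ as a set of eigenvalue configurations, we get $\nu(B)\ge1/4$.

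Put $\Delta_{ij}=(\phi(t_i)-\phi(t_j))/(t_i-t_j)$ and $\Delta_{ii}=\phi'(t_i)$. A change of variables gives
$$\mathrm{KL}(\nu\|\mu)=\mathbb E_\mu\Big[N\sum_it_i\phi(t_i)+\frac N2\sum_i\phi(t_i)^2-\sum_{i,j}\ln(1+\Delta_{ij})\Big].$$
By integration by parts, $\mathbb E_\mu N\sum_it_i\phi(t_i)=\mathbb E_\mu\sum_{i,j}\Delta_{ij}$. Using $z-\ln(1+z)\le z^2$ for $|z|\le1/2$, and the intensity bounds,
$$\mathrm{KL}(\nu\|\mu)\le CN^2\!\int\phi^2+CN\!\int(\phi')^2+CN^2\!\iint\Big(\frac{\phi(t)-\phi(t')}{t-t'}\Big)^2dt\,dt'.$$

The first two integrals are at most $Ca^2/u^2$ and $2a/u^2$. The double integral is $2\pi$ times the least Dirichlet energy of an extension of $\phi$ to the upper half-plane, and the radial extension has energy $\pi a^2/u$. As $Na\ge1$, it follows that $\mathrm{KL}(\nu\|\mu)\le C(Na)^2/u\le Ck^2/\ln(eN/k)$. The inequality
$$\nu(B)\ln\frac1{\mu(B)}\le\mathrm{KL}(\nu\|\mu)+\ln2$$
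finishes the proof. ∎

This also shows that Theorem 3.1(c) is optimal for $s=0$ and $C\le L\le cN^2$. Indeed, $Q=P(\cdot\mid B)$ has relative entropy $\ln(1/P(B))$, and every coupling of $P$ with $Q$ has expected rank at least $k/2$.

## 6 Discussion and Conclusion

Against an adversary that chooses its subspace, low dimension does give some protection. A suitable batch test withstands a constant times $\min(\sqrt m,n)$ directions on a suitable problem. On smooth features, no use of abstention can do substantially better, because $k$ shared directions provide about $k^2$ nats of control.

Three questions remain. Our attacks come from duality, and we do not give an efficient algorithm for them. The logarithm is necessary in the isoperimetric inequality, but we do not know whether it is necessary for the particular task of changing all labels. Finally, our distributions contain a Gaussian component. It would be useful to know how much extra protection comes from clipping or quantizing the features.

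## Appendix A: Technical Lemmas for Section 3

*Proof of Lemma 3.3.* Let $\mathcal H_d\subset L^2(\sigma)$ be the space of real spherical harmonics of degree $d$, and let $D_d$ be its dimension. The group $O(p)$ acts on it by $\rho_d(U)g=g\circ U^{-1}$. These representations are absolutely irreducible and pairwise inequivalent. Write $\widehat F(d)=\mathbb E[F(U)\rho_d(U)]$. Schur orthogonality and Bessel's inequality give, for every bounded $F$,
$$\operatorname{Var}(F)\ge\sum_{d\ge1}D_d\|\widehat F(d)\|_{\rm F}^2.\tag{5}$$

Let $Z_\theta\in\mathcal H_d$ represent evaluation at $\theta$. For $d\ge1$ and $g\in\mathcal H_d$,
$$\langle F_\theta,g\rangle=\mathbb E[F(U)g(U\theta)]=\langle\widehat F(d)Z_\theta,g\rangle,$$
so $F_\theta^{=d}=\widehat F(d)Z_\theta$. Since $\mathbb E_\theta\langle Z_\theta,g\rangle^2=\|g\|_2^2$ for all $g\in\mathcal H_d$,
$$\mathbb E_\theta\|F_\theta^{=d}\|_2^2=\|\widehat F(d)\|_{\rm F}^2.\tag{6}$$

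Let $\Pi_E$ be the orthogonal projection of $\mathcal H_d$ onto its $\Gamma_E$-invariant vectors. By invariance of Haar measure, $\widehat{F_E}(d)=\widehat F(d)\Pi_E$.

We claim that $\Pi_E$ has rank $w_d$. The $\Gamma_E$-invariant polynomials are freely generated by the $r$ coordinates on $E$ together with $|x|^2$. Those that are homogeneous of degree $d$ therefore form a space of dimension $w_d+w_{d-2}+\cdots$. The space $\mathcal P_d$ of all homogeneous polynomials of degree $d$ splits equivariantly as $\mathcal H_d\oplus|x|^2\mathcal P_{d-2}$. Subtracting the dimensions of the invariant parts proves the claim.

The operator $\mathbb E_E\Pi_E$ commutes with $\rho_d$, so by Schur's lemma it equals $(w_d/D_d)I$. Apply (5) to $F_E$, average over $E$, and use (6):
$$\mathbb E_E\operatorname{Var}(F_E)\ge\sum_{d\ge1}w_d\|\widehat F(d)\|_{\rm F}^2=\mathbb E_\theta[F_\theta]^2.\qquad∎$$

*Proof of Lemma 3.4.* A harmonic polynomial $Y$ that is homogeneous of degree $d$ lies in the $d$-th Wiener chaos. For a standard Gaussian vector $\zeta$ and $q\ge2$, hypercontractivity (Nelson, 1973) gives $\|Y(\zeta)\|_q\le(q-1)^{d/2}\|Y(\zeta)\|_2$. The length and direction of $\zeta$ are independent, and $\||\zeta|^d\|_q\ge\||\zeta|^d\|_2$. Hence
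$$\|Y\|_{L^q(\sigma)}\le(q-1)^{d/2}\|Y\|_{L^2(\sigma)}.$$

Let $\varphi=\mathbf 1_B/\sigma(B)$. For $1\le d\le2\ell$, take $q=1+2\ell/d$. By Hölder's inequality,
$$|\langle\varphi,Y\rangle|\le e^{\ell/q}(q-1)^{d/2}\|Y\|_2\le(2e\ell/d)^{d/2}\|Y\|_2.$$
Thus $\|\varphi^{=d}\|_2^2\le(2e\ell/d)^d$ for these $d$. Also $\|\varphi\|_2^2\le e^\ell$.

Put $z=2e\ell/r\le1/2$ and $d_0=\lfloor2\ell\rfloor\ge\max(2,\ell)$. The weights $w_d$ are nondecreasing and satisfy $w_d\ge(r/d)^d$. Therefore
$$\sum_{d\ge j}\frac{\|\varphi^{=d}\|_2^2}{w_d}\le\sum_{d=j}^{d_0}z^d+\frac{e^\ell}{w_{d_0}}\le2z^j+\Big(\frac{ed_0}r\Big)^{d_0}\le3z^j.$$
By Cauchy–Schwarz, $|\langle\varphi,g^{\ge j}\rangle|\le\sqrt3\,z^{j/2}[g]$. ∎
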